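# A SHORT PROOF THAT KULLBACK–LEIBLER SUPEREFFICIENCY IS NEGLIGIBLE IN ROOT-$n$ ESTIMABLE FAMILIES

Claude

*Autonomous unpublished manuscript*

> Suppose that a parameter in $\mathbb R^k$ can be estimated from i.i.d. data with error of order $1/\sqrt n$ in probability. Barron and Hengartner showed, under a further finiteness condition, that the Kullback–Leibler risk $R_n$ of any estimator satisfies $\limsup nR_n\ge k/2$ almost everywhere. They derived this from a version of Rissanen's $(k/2)\log n$ bound for codes. We obtain the coding bound by applying Jensen's inequality and Fatou's lemma to one Gaussian kernel, with no packing, covering or prior. The risk bound then follows from the chain rule. We also show that the finiteness condition can be dropped.

*Key words and phrases.* Superefficiency, redundancy, Rissanen's lower bound, Kullback–Leibler loss.

## 1. Introduction.

An estimator can beat the usual asymptotic bound at some parameter values, and so can a code. That such values form a null set in regular families goes back to Le Cam (1953) and Bahadur (1964) for estimators, and to Rissanen (1984, 1986) for codes. Vovk (2009) recounts the statistical history. Barron and Hengartner (1998) joined the two subjects by measuring estimation error with relative entropy. Our purpose is to give a simpler proof of their main result.

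Let $X_1,X_2,\ldots$ be i.i.d. with density $p_\theta$, where $\theta\in\Theta\subset\mathbb R^k$. Write $D(P\|Q)=\mathbb E_P\log(dP/dQ)$, with value $\infty$ unless $P\ll Q$, and use the same notation for densities. An estimator $\hat p_n$ of $p_\theta$ based on $X^n=(X_1,\ldots,X_n)$ has risk

$$R_n(\theta)=\mathbb E_\theta D(p_\theta\|\hat p_n)\in[0,\infty].$$

In smooth families the benchmark for this risk is $k/(2n)$.

**DEFINITION 1** (Superefficient estimation). The sequence $\{\hat p_n\}$ is *superefficient* at $\theta$ if $\limsup_n nR_n(\theta)<k/2$.

Barron and Hengartner assume that some estimator $\tilde\theta_n$ makes $\sqrt n(\tilde\theta_n-\theta)$ tight, together with a finiteness condition. They conclude that every sequence $\{\hat p_n\}$ is superefficient on at most a Lebesgue null set. The work lies in the corresponding statement for codes, which they prove by a packing argument.

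The idea of our proof is as follows. Let the data be drawn from the coding distribution, and add normal noise of size $1/\sqrt n$ to $\tilde\theta_n$. The result has a probability density $u_n$ on $\mathbb R^k$. Jensen's inequality shows that if the code is superefficient at $\theta$, then $u_n(\theta)\to\infty$. But a sequence of probability densities can tend to infinity only on a null set.

Section 2 contains the complete proof and a comparison with earlier arguments. The rest of the paper is supplementary. Section 3 removes the finiteness condition, weakens tightness and sharpens the remainder. Section 4 treats metric spaces carrying a measure that gives small mass to small balls. A lemma used only in those two sections is in the Appendix.

## 2. Superefficient codes and estimators.

Densities on the sample space $\mathbf X$ are taken with respect to a $\sigma$-finite measure $\nu$, and $P_\theta^n$ is the law of $X^n$. A density estimator $\hat p_n(x\mid x^n)$ is jointly measurable and is a probability density in $x$. It need not belong to the family. Logarithms are natural. The two assumptions below are those of Barron and Hengartner.

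**ASSUMPTION A** (Estimability). Every bounded $K\subset\Theta$ admits estimators $\tilde\theta_n=\tilde\theta_n(X^n)$ such that, for almost every $\theta\in K$, the sequence $\sqrt n(\tilde\theta_n-\theta)$ is tight under $P_\theta^n$.

**ASSUMPTION B** (Finiteness). For some $m\ge1$ and some probability density $q_0$ on $\mathbf X^m$, we have $D(p_\theta^m\|q_0)<\infty$ for all $\theta\in\Theta$.

By a *code* we mean a sequence of probability measures $Q^n$ on $\mathbf X^n$, defined for all large $n$. They need not be consistent with one another.

**DEFINITION 2** (Superefficient coding). A code is *superefficient* at $\theta$ if $\limsup_n D(P_\theta^n\|Q^n)/\log n<k/2$.

**PROPOSITION 1** [Barron and Hengartner (1998), Proposition 1].

(a) *Under Assumption* A, *the set of $\theta$ at which any given code is superefficient has Lebesgue measure* 0.

(b) *Under Assumptions* A *and* B, *the same holds for any given sequence of density estimators, and in particular for plug-in estimators $\hat p_n=p_{\hat\theta_n}$.*

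**PROOF.** (a) Since $\Theta$ is a countable union of bounded sets, it suffices to treat one such set $K$, with its estimators $\tilde\theta_n$. Put

$$f_n(\theta,x^n)=n^{k/2}\exp\bigl(-\pi n\|\tilde\theta_n(x^n)-\theta\|^2\bigr),\qquad u_n(\theta)=\int f_n(\theta,x^n)\,Q^n(dx^n). \tag{1}$$

As a function of $\theta\in\mathbb R^k$, $f_n$ is a normal density. Hence $\int u_n(\theta)\,d\theta=1$ by Tonelli's theorem, and Fatou's lemma gives

$$\liminf_{n\to\infty}u_n(\theta)<\infty\quad\text{for almost every }\theta. \tag{2}$$

Next, for every $\theta\in\Theta$,

$$D(P_\theta^n\|Q^n)\ \ge\ \mathbb E_\theta\log(1+f_n)-\log\bigl(1+u_n(\theta)\bigr). \tag{3}$$

Indeed, if the left side is finite and $L=dP_\theta^n/dQ^n$, then (3) is a rearrangement of Jensen's inequality

$$\mathbb E_\theta\log\frac{1+f_n}{L}\le\log\mathbb E_\theta\frac{1+f_n}{L}\le\log\int(1+f_n)\,dQ^n.$$

Since $\log(1+f_n)\ge(\log f_n)^+$, dividing (3) by $\log n$ yields

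$$\frac{D(P_\theta^n\|Q^n)}{\log n}\ \ge\ \mathbb E_\theta\left(\frac k2-\frac{\pi n\|\tilde\theta_n-\theta\|^2}{\log n}\right)^{+}-\frac{\log(1+u_n(\theta))}{\log n}.$$

For almost every $\theta\in K$, the first term on the right tends to $k/2$ by tightness and bounded convergence, and the second tends to 0 along a subsequence by (2). This proves (a).

(b) For $j\ge1$ and $n>jm$, let $Q_j^n$ draw $j$ independent blocks from $q_0$ and then draw each further $x_{l+1}$ from $\hat p_l(\cdot\mid x^l)$. The log-likelihood ratio of $P_\theta^n$ to $Q_j^n$ is a sum with one term for each draw. Each term has an integrable negative part, because $(\log(p/q))^-\le q/p$. Taking expectations gives the chain rule

$$D(P_\theta^n\|Q_j^n)=jD(p_\theta^m\|q_0)+\sum_{l=jm}^{n-1}R_l(\theta). \tag{4}$$

If $\{\hat p_n\}$ is superefficient at $\theta$, there are $c<k/2$ and $j$ such that $R_l(\theta)\le c/l$ for all $l\ge jm$. Then (4) is at most $c\log n+O(1)$, so the code $Q_j$ is superefficient at $\theta$. By (a), these $\theta$ lie in a countable union of null sets. □

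The 1 added to $f_n$ is what makes tightness sufficient. It keeps the logarithm nonnegative, so rare large errors of $\tilde\theta_n$ do no harm and no moments are needed. The only function averaged over the data and then integrated over $\theta$ is $u_n$, which does not involve $P_\theta$. Thus part (a) needs no measurability of $\theta\mapsto P_\theta^n$.

The proof also covers two extensions noted by Barron and Hengartner. Part (a) makes no use of independence. And if only $\sqrt n(\tilde\theta_n-\theta)/\gamma_n$ is tight, where $\gamma_n\ge1$ and $\log\gamma_n=o(\log n)$, it suffices to replace the two explicit factors $n$ in $f_n$ by $n/\gamma_n^2$.

Rissanen (1986) obtains a limit inferior when the $Q^n$ are the marginals of one process, assuming summable tail probabilities for $\tilde\theta_n$. Here that conclusion follows from Assumption A alone. The function $\sum_j j^{-2}u_{2^j}$ is integrable, so $u_{2^j}(\theta)=O(j^2)$ almost everywhere. The proof of (a) then gives $\liminf D(P_\theta^n\|Q^n)/\log n\ge k/2$ along $n=2^j$. This extends to all $n$, because the divergence between marginals is nondecreasing in $n$.

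We now compare the argument with the other routes known to us. Part (b) is Barron and Hengartner's reduction, with the initial blocks taken from the proof of their Theorem 7. The simplification is in part (a).

The proofs of Rissanen and of Barron and Hengartner restrict the divergence to the event that $\tilde\theta_n$ falls in a small ball around $\theta$. They set a threshold for the $Q^n$-probability of that event, take a maximal packing of the parameters that exceed it, and double the radii to bound a volume. Under tightness, a second sequence of exceptional sets accounts for poor estimation, and a tolerance $\varepsilon$ is removed at the end. None of these constructions appears above. For book treatments of Rissanen's theorem, see Grünwald (2007) and Gassiat (2014).

Merhav and Feder (1995) have a short argument showing that redundancy is rarely much below capacity, where rarity is measured by a capacity-achieving prior. To reach Proposition 1 in this way, one must still evaluate the capacity and pass from that prior to Lebesgue measure. For smooth families this can be done with asymptotics of the kind in Clarke and Barron (1990).

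Closest to our argument are the bounds through mutual information. Csiszár and Shields (2004), Chapter 7, use the maximum entropy property of the normal law, of which the kernel (1) is the counterpart. That method asks for mean squared error of order $1/n$, whereas Assumption A supplies no moments. The continuum Fano inequalities of Duchi and Wainwright (2013), Chen, Guntuboyina and Zhang (2016) and Gerchinovitz, Ménard and Stoltz (2020) need no moments, and they already replace packing numbers by volumes. However, they bound an average over a prior. To deduce (a), one would first prove such an inequality, then extract from the set of superefficiency a measurable piece of positive volume on which the bounds are uniform, and place a prior there to reach a contradiction. Inequality (3) holds at each $\theta$, so this second stage disappears.

The individual tools are classical. Inequality (3) is a case of the elementary half of the variational formula of Donsker and Varadhan (1975), which Zhang (2006), among others, has used for statistical lower bounds. Integration over $\theta$ followed by Fatou's lemma or a passage to a subsequence is familiar from Le Cam and Bahadur. Our contribution is to apply these tools pointwise to the function $1+f_n$.

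## 3. Superefficiency under a weaker assumption.

The derivations of (2) and (3) used only that each $f_n$ is bounded, nonnegative and jointly measurable, with integral at most 1 in $\theta$. For i.i.d. data, another such function gives a sharper conclusion from a weaker hypothesis.

**ASSUMPTION A′** (Estimability with positive probability). Every bounded $K\subset\Theta$ admits estimators $\tilde\theta_n$ such that, for almost every $\theta\in K$, there is a finite $c=c(\theta)$ with

$$\liminf_{n\to\infty}P_\theta^n\bigl\{\sqrt n\|\tilde\theta_n-\theta\|\le c\bigr\}>0.$$

**THEOREM 2.** *Let the observations be i.i.d. and let Assumption* A′ *hold. Then every code satisfies*

$$\limsup_{n\to\infty}\Bigl\{D(P_\theta^n\|Q^n)-\frac k2\log n\Bigr\}>-\infty \tag{5}$$

*for almost every $\theta\in\Theta$. Every sequence of density estimators satisfies*

$$\limsup_{n\to\infty}\sum_{l=m}^{n-1}\Bigl(R_l(\theta)-\frac{k}{2l}\Bigr)>-\infty\quad\text{for all }m\ge1 \tag{6}$$

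*for almost every $\theta\in\Theta$. In particular, Proposition* 1(b) *holds without Assumption* B.

**REMARK.** By (6), even the bound $R_n(\theta)\le k/(2n)-1/(n\log n)$ can hold for all large $n$ only on a null set. The bounded remainder in (5) cannot be improved. For the family $N(\theta,I_k)$, the mixture over a standard normal prior has divergence $(k/2)\log(n+1)+n(\|\theta\|^2-k)/(2n+2)$.

**PROOF OF THEOREM 2.** We use the standard device of repeating an estimator on independent blocks [see, e.g., Nemirovsky and Yudin (1983)]. Fix $K$ and its estimators. For $n\ge2$ let $s=\lfloor\log_2n\rfloor$. Take disjoint blocks $Y_1,\ldots,Y_s$ of the sample, of sizes $n_j=\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$. With $f_n$ as in (1), set

$$F_n(\theta,X^n)=\sum_{j=1}^s2^{-j}f_{n_j}(\theta,Y_j).$$

Its integral in $\theta$ is at most 1, so (2) and (3) hold with $F_n$ in place of $f_n$. For (5), it remains to show that $\mathbb E_\theta\log(1+F_n)\ge(k/2)\log n-O(1)$.

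Fix $\theta$ as in Assumption A′. After enlarging $c$ to handle finitely many sample sizes, there is $\delta\in(0,1)$ such that $P_\theta^l\{\sqrt l\|\tilde\theta_l-\theta\|\le c\}\ge\delta$ for all $l\ge1$. Let $J$ be the first $j$ with $\sqrt{n_j}\|\tilde\theta_{n_j}(Y_j)-\theta\|\le c$, and let $J=s+1$ if there is none. By independence, $P_\theta^n\{J>j\}\le(1-\delta)^j$, so $\mathbb E_\theta J\le1/\delta$. Moreover,

$$\log(1+F_n)\ge\frac k2\log n-(k+1)J\log2-\pi c^2.$$

When $J\le s$, this follows by keeping the $J$th term of $F_n$ and using $n_J\ge n4^{-J}$. When $J=s+1$, the right side is negative because $n<2^J$. Taking expectations proves (5).

Now fix $m\ge1$, and let $\bar q_m$ be the density given by Lemma 4 in the Appendix. Let $Q_m^n$ draw the first $m$ observations independently from $\bar q_m$ and each further $x_{l+1}$ from $\hat p_l(\cdot\mid x^l)$. As in (4),

$$D(P_\theta^n\|Q_m^n)=mD(p_\theta\|\bar q_m)+\sum_{l=m}^{n-1}R_l(\theta). \tag{7}$$

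If $R_m(\theta)=\infty$, the inequality in (6) is trivial for this $m$. Otherwise the first term on the right of (7) is finite by Lemma 4, and the inequality follows almost everywhere from (5), since $\sum_{l=m}^{n-1}1/l=\log n+O(1)$. A union of null sets over $m$ gives (6).

Finally, at a point of superefficiency the sum in (6) tends to $-\infty$ for all large $m$. Such points therefore form a null set. □

## 4. An implication for metric spaces.

Let $\Theta$ now lie in a separable metric space $(\mathscr M,d)$ with a $\sigma$-finite Borel measure $\mu$. The observations remain i.i.d. An indicator takes the place of the Gaussian kernel.

**THEOREM 3.** *Let $\delta_n>0$ and $H_n\to\infty$ be such that, for large $n$, every closed ball of radius $\delta_n$ has $\mu$-measure at most $e^{-H_n}$. Suppose there are estimators with $P_\theta^n\{d(\tilde\theta_n,\theta)\le\delta_n\}\to1$ for $\mu$-almost every $\theta\in\Theta$. Then, given any code and any sequence of density estimators, $\mu$-almost every $\theta\in\Theta$ satisfies*

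$$\limsup_{n\to\infty}\frac{D(P_\theta^n\|Q^n)}{H_n}\ge1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1{H_n}\sum_{l=m}^{n-1}R_l(\theta)\ge1\quad\text{for all }m\ge1.$$

**PROOF.** Take $f_n=e^{H_n}\mathbf 1\{d(\tilde\theta_n,\theta)\le\delta_n\}$, which is jointly measurable by separability. Its $\mu$-integral is at most 1 for large $n$, so (2) holds $\mu$-almost everywhere. Inequality (3) gives

$$D(P_\theta^n\|Q^n)\ge H_n\,P_\theta^n\{d(\tilde\theta_n,\theta)\le\delta_n\}-\log\bigl(1+u_n(\theta)\bigr).$$

Dividing by $H_n$ proves the first claim. The second is trivial where $R_m(\theta)=\infty$. Elsewhere it follows from the first claim, (7) and Lemma 4. □

**EXAMPLE.** Let $k,\beta>0$. Suppose that balls of radius $r$ have measure at most $Cr^k$ and that $n^\beta d(\tilde\theta_n,\theta)$ is tight for $\mu$-almost every $\theta$. Take $\delta_n=n^{-\beta}\log n$ and $H_n=-\log(C\delta_n^k)\sim k\beta\log n$. Theorem 3 gives $\limsup_n nR_n(\theta)\ge k\beta$ for $\mu$-almost every $\theta$. Here $k$ need not be an integer.

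**REMARK.** Theorem 3 is an analogue of the metric extension in Barron and Hengartner's Theorem 2, with a different notion of negligibility. They call a set negligible if the ratio of its $\varepsilon$-covering number to that of $\Theta$ tends to 0. We do not prove that version, and read literally it fails. Consider the family $N(\theta,1)$ with $\Theta=[0,1]$. Enumerate the rationals in $\Theta$ as $\theta_1,\theta_2,\ldots$ and put $Q^n=\sum_j2^{-j}P_{\theta_j}^n$. Then $D(P_{\theta_j}^n\|Q^n)\le j\log2$ for all $n$. The set of superefficiency is therefore dense, and its covering ratio does not tend to 0. Their Proposition 1 is unaffected.

## APPENDIX: A TECHNICAL LEMMA

The following lemma shows that an estimator with finite risk supplies its own substitute for Assumption B. The convexity step is the usual bound for mixtures, as in Lemma 12 of Barron and Hengartner (1998).

**LEMMA 4.** *For each density estimator $\hat p_m$ there is a probability density $\bar q_m$ on $\mathbf X$, not depending on $\theta$, such that $D(p_\theta\|\bar q_m)<\infty$ whenever $R_m(\theta)<\infty$.*

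**PROOF.** Replacing $\nu$ by an equivalent probability measure changes no divergence, so assume $\nu(\mathbf X)=1$. Define

$$\bar q_m(x)=\int\hat p_m(x\mid y)\,\nu^m(dy).$$

Given $\theta$, let $w=\min(1,p_\theta^m)$ and $a=\int w\,d\nu^m>0$, and let $\rho$ be the probability measure with density $w/a$. Since $w\le1$, we have $\bar q_m(x)\ge a\int\hat p_m(x\mid y)\,\rho(dy)$. Jensen's inequality and the bound $w\le p_\theta^m$ give

$$D(p_\theta\|\bar q_m)\le\log\frac1a+\int D\bigl(p_\theta\|\hat p_m(\cdot\mid y)\bigr)\,\rho(dy)\le\log\frac1a+\frac{R_m(\theta)}a.$$

The interchange of integrals is valid because, as in (4), the log-likelihood ratio has an integrable negative part. □
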